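# A Separation Principle for Privacy Preserving Control of Population Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether anything is lost when a differentially private controller of a population is built in two parts: a curator who adds noise to a count at each step, and an agent who sees only the noisy counts. The alternative is an agent that designs a new private mechanism at every step, using the dynamics, the reward and its past observations. For a binary status, we prove that nothing is lost when the dynamics are totally positive and the optimal policy on the noisy counts is monotone in the agent's belief. Geometric noise is then exactly optimal under pure differential privacy, Gaussian noise under Gaussian differential privacy, and canonical noise under any $f$-differential privacy constraint. This holds for every population size, horizon and schedule of per-step budgets. We verify the hypotheses for three families of problems, including repeated lockdowns, and extend the result to Bayesian bandit learning. A two-step example shows that monotonicity in the true state is not enough. The proof rests on a class of value functions that is preserved by monotone Bellman updates. The same class characterizes the finite decision problems for which the geometric mechanism is optimal at all priors and budgets.

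## 1 Introduction

Decisions about an epidemic or a malware outbreak are based on statistics collected repeatedly from the people affected. Yang-Zhao and Ng (2024) model this as reinforcement learning (RL) over a *population process*. They obtain differential privacy (DP) by adding noise to the population histogram before the agent sees it, and composing the guarantee over time. The attraction of this design is that the curator needs to know nothing about the control problem.

This convenience may have a cost. An agent could instead spend each step's budget on the question it currently cares about. It could test a threshold, select an action by the exponential mechanism, or request a noisy gradient. Yang-Zhao and Ng mention that building privacy into the RL algorithm might have advantages. We ask whether the modular design can be *exactly* optimal among all such choices. A positive answer is a separation principle: the privacy mechanism and the controller can be designed independently.

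### 1.1 Related Work

For a single release of a count, Ghosh, Roughgarden and Sundararajan (2012) show that the geometric mechanism is optimal for every Bayesian user whose loss grows with the estimation error. Schmutte and Yoder (2026) extend this to one-shot monotone decision problems, up to the interval dominance families of Quah and Strulovici (2009). Awan and Slavković (2018) and Awan and Vadhan (2023) obtain most powerful private tests from canonical noise. In these results a single decision follows the release. Brenner and Nissim (2014) show that universal optimality fails for histograms with three or more bins, so we work with a binary status.

For one bit of data, randomized response can simulate every other $\epsilon$-DP mechanism (Kairouz, Oh and Viswanath, 2015), and separation is immediate. For two or more bits, geometric noise no longer has this property. Comparisons that cover all dynamic decision problems, such as those of Renou and Venel (2024), therefore cannot give our result.

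Lehmann (1988) compares experiments with monotone likelihood ratios in static monotone problems. Jewitt (2007) relates this order to comparisons on pairs of states, and Kim (2023) treats more general action spaces. Krishnamurthy (2018, 2019) brings such orders to partially observed control and filtering, with both sensors totally positive. The later paper obtains dominance at all times for a constant state, dominance for one step of a filter, and policy bounds for two-state controlled sensing. Our competing mechanisms are chosen adaptively and need not have any monotonicity, and our actions change the dynamics.

### 1.2 Contributions

Two questions guide the paper.

1. Can one fixed noise distribution be optimal for a whole family of feedback control and learning problems?
2. What property of a problem decides whether it is?

We answer the first question positively. Let $J$ denote expected return. Under the assumptions of §4.2,

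$$\sup_{\text{adaptive DP mechanisms, policies}} J\;=\;\max_{\text{policies on canonically noised counts}} J, \tag{1}$$

with the same per-step budgets on both sides (Theorem 2). Theorem 3 gives conditions on the rewards and dynamics that imply (1). Theorem 4 shows that tailored mechanisms do not help with exploration in Bayesian bandits either.

For the second question we introduce *aligned* value functions. Canonical noise is optimal for these functions (Theorem 1), and alignment survives the maximization in the Bellman equation when the policy is monotone (Lemma 2). For a decision among finitely many actions, alignment is also necessary (Theorem 5). This turns the sufficient conditions of Ghosh et al. and Schmutte and Yoder into an exact criterion.

## 2 Preliminaries

### 2.1 Total Positivity

Vectors are rows. A nonnegative matrix or density $K$ is *totally positive of order two* (TP2) if

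$$K(x,y)K(x',y')\ge K(x,y')K(x',y)\qquad\text{for } x<x',\ y<y'.$$

Transposes, matrix products and entrywise products preserve this property. Nonnegative diagonal, bidiagonal and rank-one matrices have it (Karlin, 1968).

Write $\mu\preceq\mu'$ if the matrix with rows $\mu,\mu'$ is TP2. Then $\mu K\preceq\mu'K$ for every TP2 matrix $K$. On probability distributions, $\preceq$ is the likelihood ratio order, a partial order that implies stochastic dominance. A function $g(p,q)$ has *increasing differences* if $g(p',q)-g(p,q)$ is nondecreasing in $q$ whenever $p\le p'$.

### 2.2 Experiments

An *experiment* $M=(M_0,\dots,M_N)$ gives an output distribution for each value of a count. Let $m(y)=(m_0(y),\dots,m_N(y))$ be its densities with respect to a dominating measure $dy$. The experiment is TP2 if its outputs are real and $m_s(y)$ is TP2 in $(s,y)$.

Call a function on a nonnegative orthant *sublinear* if it is convex, Lipschitz and positively homogeneous of degree one. For such a function put

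$$V[M]=\int V(m(y))\,dy .$$

If $V(\ell)=\max_u u\cdot\ell$, where $u$ ranges over prior-weighted payoff vectors, then $V[M]$ is the best expected payoff after observing $M$.

The $k$th *testing region* of $M$ is

$$\mathcal R_k(M)=\{(\mathbb E_{M_{k-1}}\phi,\ \mathbb E_{M_k}\phi):0\le\phi\le1\}.$$

It is compact and convex, with support function $\theta\mapsto\int(\theta_1m_{k-1}+\theta_2m_k)_+\,dy$. Post-processing can only shrink it. We write $M\trianglelefteq B$ if $\mathcal R_k(M)\subseteq\mathcal R_k(B)$ for $k=1,\dots,N$.

### 2.3 Differential Privacy

Let $f$ be a symmetric, nontrivial trade-off function (Dong, Roth and Su, 2022). Define the convex set

$$\mathcal R_f=\{(p,q)\in[0,1]^2:f(1-p)\le q\le1-f(p)\}.$$

**Definition 1 ($f$-DP).** A mechanism $\mathcal M$ on $\{0,1\}^N$ is $f$-DP if $(\mathbb E\phi(\mathcal M(D)),\mathbb E\phi(\mathcal M(D')))\in\mathcal R_f$ for all tests $0\le\phi\le1$ and all $D,D'$ that differ in one entry.

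Pure, approximate and Gaussian DP are special cases.

**Definition 2 (Canonical experiment).** An experiment $B$ is *canonical* for $f$ if it is TP2 and $\mathcal R_k(B)=\mathcal R_f$ for every $k$.

Releasing $s+Z$ for a count $s$ is canonical in the following cases.

- For $\epsilon$-DP, take geometric noise: $\mathbb P(Z=i)\propto e^{-\epsilon|i|}$ on the integers.
- For Gaussian DP with parameter $1/\sigma$, take $Z\sim\mathcal N(0,\sigma^2)$.
- For general $f$, take the noise of Awan and Vadhan (2023, Definition 3.1, Proposition 3.8 and Theorem 3.9). Its trade-off function at shift one is $f$ and is attained by threshold tests, so adjacent likelihood ratios are nondecreasing. Its support is an interval, so multiplying adjacent ratios gives TP2.

## 3 Problem Setting

### 3.1 Model

Each of $N^*$ individuals is infected or not. The hidden state $x_t\in\{0,\dots,N^*\}$ is the number infected, and $x_1\sim\nu_1$. Budgets $f_1,\dots,f_T$ are fixed. For $t=1,\dots,T$:

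1. The curator draws $D_t\in\{0,1\}^N$. Given everything so far, its number of ones $s_t$ has law $H(x_t,\cdot)$, and their positions are uniformly random.
2. The agent selects any $f_t$-DP mechanism $\mathcal M_t$, using earlier outputs and its own coins. It receives $y_t=\mathcal M_t(D_t)$, computed with fresh randomness.
3. The agent picks $a_t\in\{0,\dots,A\}$ and earns $r_h(x_t,a_t)$, where $h=(a_1,\dots,a_{t-1})$. The reward is not shown to it.
4. Given everything so far, $x_{t+1}$ has law $P_{a_t}(x_t,\cdot)$.

The return is $J=\mathbb E\sum_t\gamma^{t-1}r_h(x_t,a_t)$, with $0<\gamma\le1$. We call any such strategy a *private agent*. It may depend arbitrarily on the model.

For uniform sampling without replacement, $H$ is hypergeometric. It is TP2, because discarding one random individual at a time writes it as a product of bidiagonal matrices. Taking $N=N^*$ and $H=I$ treats the observed count itself as the Markov state, as Yang-Zhao and Ng do.

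Many contagion models have TP2 transitions. Suppose individuals update independently, and are infected at the next step with probability $p_1(x)$ if currently infected and $p_0(x)$ otherwise. Suppose $p_0\le p_1$ and both are nondecreasing. Increasing $x$ then raises every parameter in a sum of independent Bernoulli variables. Raising one parameter raises the law of the sum in $\preceq$, since convolution with a Bernoulli law is a bidiagonal matrix. Hence the transition matrix is TP2.

**Example 1 (Repeated lockdowns).** Infections last one step. With contacts allowed ($a=0$),

$$x_{t+1}\sim\mathrm{Bin}\big(N^*,\,1-(1-q)(1-\beta)^{x_t}\big),$$

where $\beta$ is the transmission probability and $q$ is the probability of infection from outside. Under lockdown ($a=1$), $x_{t+1}\sim\mathrm{Bin}(N^*,q)$. The reward is $-\alpha x/N^*-(1-\alpha)a$ with $\alpha\in[0,1]$, the form used by Yang-Zhao and Ng.

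**Example 2 (Malware).** Infections spread and persist according to $p_0,p_1$ as above. The operator pays for each infected device. At any step it may pay a fixed cost to reinstall all devices.

**Example 3 (Hospital capacity).** The agent sets a capacity level as the epidemic evolves. It pays for capacity, for unmet demand and for changes of level.

### 3.2 Why Sequential Decisions Are Different

The one-shot theorems suggest that separation should hold whenever a fully informed agent would use threshold rules. This is false.

**Example 4.** Let $N=N^*=T=2$, $H=P_a=I$, $\gamma=1$ and $\nu_1=(1,3,2)/6$. The agent may intervene once. As a function of the state, its payoff is $(-2,0,2)$ for intervening at step 1, $(-3,1,1)$ for intervening at step 2, and zero otherwise. Both payoff vectors are nondecreasing. A fully informed agent intervenes at step 1 if $x\ge2$, and otherwise at step 2 if $x\ge1$.

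Let each step be $\epsilon$-DP with $0<\epsilon\le0.1$. Since $-3+3e^{-2\epsilon}+2e^{-4\epsilon}>0$, an agent who waits should intervene at step 2 whatever it has seen. If the first mechanism has output probabilities $m_s(y)$, the best return is therefore

$$\frac13+\frac16\sum_y\big(m_0(y)-3m_1(y)+2m_2(y)\big)_+ .$$

For geometric noise only outputs $y\ge2$ contribute, and the sum is $(2-e^{-\epsilon})\tanh(\epsilon/2)$. Randomized response applied to the bit $\mathbb I\{s=1\}$ gives $3\tanh(\epsilon/2)$, which is almost three times as much.

## 4 Differentially Private Control

Let $B^t$ be canonical for $f_t$, with density vector $b^t(y)$. For a likelihood vector $\ell$ on sample counts, put $\Delta(\ell)=\mathrm{diag}(H\ell^\top)$. Then $\nu\Delta(\ell)$ is the unnormalized posterior from the prior $\nu$.

For an action history $h$ of length $t-1$, the Bellman equations under canonical noise are

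$$
\begin{aligned}
Q_h(\mu,a)&=\mu\cdot r_h(\cdot,a)+\gamma W_{ha}(\mu P_a),\\
V_h(\mu)&=\max_aQ_h(\mu,a),\\
W_h(\nu)&=\int V_h\big(\nu\Delta(b^t(y))\big)\,dy,
\end{aligned}\tag{2}
$$

with $W_h=0$ when $h$ has length $T$. These functions are sublinear in the unnormalized belief. The following algorithm has return $W_\emptyset(\nu_1)$.

> **Algorithm 1 (Privatize, then control).** For $t=1,\dots,T$:
> 1. The curator releases $y_t\sim B^t_{s_t}$.
> 2. The agent forms the belief $\mu_t\propto\nu_t\Delta(b^t(y_t))$.
> 3. It plays $a_t\in\arg\max_aQ_h(\mu_t,a)$ and sets $\nu_{t+1}=\mu_tP_{a_t}$.

### 4.1 Privacy Analysis

Line 1 is $f_t$-DP and the other lines are post-processing. Algorithm 1 is thus a private agent, and it has every guarantee that follows from adaptively composing $f_1,\dots,f_T$.

We need only one fact about its competitors. The averaging argument is standard; compare Schmutte and Yoder (2026, Theorem 2).

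**Lemma 1.** *Let $\mathcal M$ be $f$-DP, and let $M_s$ be the law of $\mathcal M(D)$ for a uniformly random $D$ with $s$ ones. If $B$ is canonical for $f$, then $M\trianglelefteq B$.*

*Proof.* Changing a random zero to a one turns a uniform dataset with $k-1$ ones into a uniform dataset with $k$ ones. Each point of $\mathcal R_k(M)$ is therefore an average of points of the convex set $\mathcal R_f$. ∎

### 4.2 Utility Analysis

We use two assumptions.

**Assumption 1 (Total positivity).** The matrices $H$ and $P_a$ are TP2.

**Assumption 2 (Monotone policy).** For each $h$ there is a choice $\pi_h(\mu)\in\arg\max_aQ_h(\mu,a)$, defined on probability vectors, such that $\mu\preceq\mu'$ implies $\pi_h(\mu)\le\pi_h(\mu')$.

Assumption 2 concerns Algorithm 1 alone. It places no restriction on competing mechanisms or policies.

We describe a positive likelihood vector by its ratios $z_k=\ell_k/\ell_{k-1}$. For $z\in(0,\infty)^N$ and $0\le j\le N$, let $\ell^j(z)$ be the vector with these ratios and with $j$th entry 1. Then $z\le z'$ coordinatewise if and only if $\ell^j(z)\preceq\ell^j(z')$. For a homogeneous function $V$, write $V^j(z)=V(\ell^j(z))$. Note that

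$$V^{j-1}(z)=z_jV^j(z).\tag{3}$$

**Definition 3 (Alignment).** A sublinear function $V$ on $\mathbb R_+^{N+1}$ is *aligned* if, for all $1\le k\le j<l\le N$, the function $V^j$ has increasing differences in $(z_k,z_l)$ when the other coordinates are fixed.

Informally, evidence about low counts and evidence about high counts are worth more when they point the same way. Privacy limits the evidence about each adjacent pair of counts. Canonical noise reaches all these limits at once and moves all the ratios together.

**Theorem 1 (Comparison).** *If $V$ is aligned, $B$ is TP2 and $M\trianglelefteq B$, then $V[M]\le V[B]$.*

Linear functions are aligned, and sums of aligned functions are aligned. Maxima need not be. The next lemma lets us pass through a decision.

**Lemma 2 (Monotone maxima).** *Let $U_0,\dots,U_A$ be aligned and let $U=\max_aU_a$. Suppose there is a nondecreasing map $d:(0,\infty)^N\to\{0,\dots,A\}$ such that $d(z)$ attains the maximum at $\ell^0(z)$. Then $U$ is aligned.*

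These two results are proved in Appendices A and B.1. They lead to the main theorem.

**Theorem 2 (Separation).** *Under Assumptions 1 and 2, every private agent has $J\le W_\emptyset(\nu_1)$, for every initial distribution $\nu_1$. Algorithm 1 attains this bound.*

*Proof (sketch).* We show by backward induction that $\ell\mapsto V_h(\ell K)$ is aligned for every TP2 matrix $K$. Transitions and Bayes updates multiply $K$ by further TP2 matrices, and Lemma 2 handles the choice of action. By Theorem 1 and Lemma 1, changing the mechanism at one step cannot help at any belief. Summing over steps gives the bound. Appendix B.2 contains the full proof. ∎

Assumption 2 can be checked from the model by the methods of Topkis (1978) and Lovejoy (1987).

**Theorem 3.** *Suppose Assumption 1 holds. In each of the following cases Assumption 2 holds for every budget schedule, so Algorithm 1 is optimal among private agents.*

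*(a) **Resets.** For each $a\ge1$, all rows of $P_a$ are equal. Each $r_h(x,a)$ is nonincreasing in $x$ and has increasing differences.*

*(b) **Switching costs.** The matrix $P_a$ does not depend on $a$, and $r_h(x,a)=\rho_t(x,a)-c(a_{t-1},a)$, with $a_0$ fixed. The functions $\rho_t$ and $-c$ have increasing differences.*

*(c) **Graded control with Lipschitz dynamics.** We have $\gamma<1$, rewards in $[0,r_{\max}]$, $\|P_a(x+1,\cdot)-P_a(x,\cdot)\|_1\le\kappa$, and for all $h,x,a$,*

$$r_h(x+1,a+1)-r_h(x+1,a)-r_h(x,a+1)+r_h(x,a)\ge\frac{\gamma\kappa r_{\max}}{1-\gamma}.$$

The proof is in Appendix B.3. Examples 1 and 2 fall under (a). Example 3 falls under (b) when unmet demand and changes of level are charged linearly.

For two statuses, the projected Laplace mechanism of Yang-Zhao and Ng amounts to adding two independent $\mathrm{Lap}(1/\epsilon)$ variables to the count, then rounding and clipping. Geometric noise has less than half the variance of this sum. In the problems above, switching to geometric noise leaves nothing to gain from any other $\epsilon$-DP mechanism.

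Privacy enters the proof of Theorem 2 only through $M\trianglelefteq B^t$, so the theorem also compares sensors in general. For instance, take case (b) with a single terminal reward $a(g(x)-\lambda)$, where $a\in\{0,1\}$ and $g$ is increasing. Varying $\lambda$ shows that the filtered mean of $g(x_T)$ is larger in convex order under $B$ than under $M$, for every $T$. For finite TP2 chains, this extends the one-step filter comparison of Krishnamurthy (2019) to all times.

### 4.3 Learning

We next let the agent face unknown parameters and a choice of where to explore. There are finitely many populations with independent hidden states $x^i$, each in a finite ordered set. At each step the agent selects a population $i$ and earns an unobserved reward $r_i(x^i)\in[0,1]$, where $r_i$ is nondecreasing. It applies an $f$-DP mechanism of its choice to a sample drawn as in §3.1 through a TP2 matrix $H_i$. The state $x^i$ then moves by a TP2 matrix $P_i$, and the other states stay fixed. The horizon is infinite and $\gamma<1$.

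With $P_i=I$ and binomial $H_i$, this is a trial that assigns cohorts of $N$ people to treatments with unknown success rates.

**Theorem 4.** *For all priors, canonical noise followed by the Gittins index policy for the noisy observations maximizes the expected discounted reward among all private agents.*

The proof is in Appendix B.4.

### 4.4 An Exact Criterion

Consider a single decision, with $V(\mu)=\max_{u\in\mathcal U}u\cdot\mu$ for a finite set $\mathcal U\subset\mathbb R^{N+1}$. Discard any $u$ that is not a vertex of the convex hull of $\mathcal U$. Under a prior $\nu$, an experiment is worth $V_\nu[M]$, where $V_\nu(\ell)=V(\ell\,\mathrm{diag}(\nu))$.

**Theorem 5.** *The following are equivalent.*

1. *$V$ is aligned.*
2. *For every positive prior and every $f$, canonical noise is optimal among $f$-DP mechanisms of the count.*
3. *For every positive prior and every $\epsilon>0$, geometric noise is optimal among $\epsilon$-DP mechanisms of the count.*
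4. *Whenever exactly two vectors $u,u'\in\mathcal U$ are optimal at a positive vector $\mu$, the tail sums $w_k=\sum_{s\ge k}(u_s-u'_s)\mu_s$, for $1\le k\le N$, are all nonnegative or all nonpositive.*

The proof is in Appendix C. If $H=I$ and later steps use geometric noise, each $V_h$ is a maximum of finitely many linear functions. Its alignment is then necessary and sufficient for geometric noise to be the best choice at the current step, for all beliefs and all current budgets.

## 5 Limitations and Future Work

We compare agents whose privacy follows from composing per-step mechanisms with fixed budgets, which is the accounting used by Yang-Zhao and Ng. Mechanisms that keep raw data or secret noise across steps, such as tree aggregation and the sparse vector technique, lie outside this class and may do better. The same is true of mechanisms that follow identified individuals over time.

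The theorems concern a binary status and an ordered hidden state, so they do not cover SEIRS dynamics on a general contact graph. For partial quarantines with persistent infections, we have verified Assumption 2 only under the restrictive condition of Theorem 3(c). Finding weaker conditions is the main open problem. Finally, Algorithm 1 uses the whole observation history, and we make no claim about its computational cost or about memoryless policies.

### Impact Statement

In the settings covered here, a curator can commit to one simple and auditable mechanism without knowing how its output will be used. This does not strengthen differential privacy itself. An individual's status may still be inferred from correlated data.

# Appendix

## A Proof of Theorem 1

We bound $V$ from above by a sum of convex functions of adjacent likelihoods, with equality at every output of $B$. The construction adapts the dual solution of the north-west corner rule for Monge arrays (Hoffman, 1963; Bein et al., 1995). The additional difficulty here is that the normalization of $\ell$ changes with $j$.

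In Steps 1–4, assume that $M$ and $B$ have finitely many outputs and strictly positive probabilities.

**Step 1: Construction.** Let $Z_k$ be the set of all ratios $m_k(y)/m_{k-1}(y)$ and $b_k(y)/b_{k-1}(y)$, and let $Z=\prod_kZ_k$. Since $B$ is TP2, the ratio vectors of its outputs form a chain in $Z$. Extend this to a maximal chain $z^{(0)}<\dots<z^{(n)}$. It runs from the least element of $Z$ to the greatest, and each step raises one coordinate to its next value.

Choose functions $\lambda_k:Z_k\to\mathbb R$ so that

$$\Lambda(\ell)=\sum_{k=1}^N\ell_{k-1}\,\lambda_k(\ell_k/\ell_{k-1})$$

agrees with $V$ along the chain. This is possible: after the equation at $z^{(0)}$ is satisfied, each step introduces exactly one new value of one $\lambda_k$, with a positive coefficient.

Put $F=V-\Lambda$. Each term of $\Lambda^j$ depends only on the block $(z_1,\dots,z_j)$ or only on the block $(z_{j+1},\dots,z_N)$. By alignment and telescoping, $F^j$ therefore has increasing differences between these two blocks on $Z$. For $j=0$ and $j=N$ this statement is empty. By (3), the sign of $F^j(z)$ does not depend on $j$.

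**Step 2: $F\le0$ on $Z$.** We prove this for all $z\le z^{(i)}$ by induction on $i$. The case $i=0$ holds by construction. Suppose step $i$ raises coordinate $l$ from $p$ to $q$, and write

$$z^{(i-1)}=(L^*,p,R^*),\qquad z^{(i)}=(L^*,q,R^*).$$

The new points are $(L,q,R)$ with $L\le L^*$ and $R\le R^*$. Increasing differences for $F^l$ give

$$F^l(L^*,q,R)-F^l(L^*,p,R)\le F^l(z^{(i)})-F^l(z^{(i-1)})=0.$$

By induction $F^l(L^*,p,R)\le0$. Using (3) and $q>p$,

$$F^{l-1}(L^*,q,R)\le qF^l(L^*,p,R)\le pF^l(L^*,p,R)=F^{l-1}(L^*,p,R).$$

Increasing differences for $F^{l-1}$ now give

$$F^{l-1}(L,q,R)-F^{l-1}(L,p,R)\le F^{l-1}(L^*,q,R)-F^{l-1}(L^*,p,R)\le0.$$

Since $F^{l-1}(L,p,R)\le0$ by induction, the step is complete.

**Step 3: Each $\lambda_l$ is convex.** Let $p<q$ be consecutive in $Z_l$, and take the step of the chain that raises $p$ to $q$. Along the line $\zeta\mapsto(L^*,\zeta,R^*)$, the vector $\ell^{l-1}$ is affine in $\zeta$. Hence $V^{l-1}$ is convex in $\zeta$, and $\Lambda^{l-1}$ equals $\lambda_l(\zeta)$ plus an affine function.

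By Step 2, $\Lambda^{l-1}\ge V^{l-1}$ for $\zeta\in Z_l$, with equality at $p$ and $q$. A convex function lies above its secant through $p,q$ outside the interval $(p,q)$. So $\lambda_l$ lies above its own secant through $p,q$ on all of $Z_l$. This holds for every consecutive pair, so the successive slopes of $\lambda_l$ are nondecreasing. On $Z_l$ we can therefore write

$$\lambda_l(\zeta)=c+c'\zeta+\sum_ic_i(\zeta-\theta_i)_+,\qquad c_i\ge0.$$

**Step 4: Comparison.** The $l$th term of $\Lambda[M]=\sum_y\Lambda(m(y))$ is

$$c+c'+\sum_ic_i\sum_y\big(m_l(y)-\theta_im_{l-1}(y)\big)_+ .$$

Each inner sum is a value of the support function of $\mathcal R_l(M)$, so it is at most the corresponding sum for $B$. Thus

$$V[M]\le\Lambda[M]\le\Lambda[B]=V[B].$$

**Step 5: General experiments.** Take densities with respect to $\sum_sM_s$, and quantize $M$ along increasing finite partitions that generate the $\sigma$-field of $m$. By $L^1$ martingale convergence, the values of the quantized experiments converge to $U[M]$ for every sublinear $U$. Quantization is post-processing, so we may assume that $M$ has finitely many outputs.

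For $0<\eta<1$, let $M^\eta$ replace the output by a uniformly random one with probability $\eta$. Its probabilities are positive, and $V[M^\eta]\to V[M]$ as $\eta\to0$.

Quantize $B$ along increasing finite interval partitions that generate the Borel sets. This preserves TP2. Follow the $n$th quantization by a positive TP2 stochastic matrix whose rows are within total variation distance $1/n$ of those of the identity. Rows proportional to $e^{-C(i-j)^2}$, with $C$ large, will do. We obtain finite, positive TP2 experiments $B^{(n)}$ with $U[B^{(n)}]\to U[B]$ for all sublinear $U$. In particular the support functions of the testing regions converge. Every interior point of $\mathcal R_k(B)$ therefore lies in $\mathcal R_k(B^{(n)})$ for large $n$.

The region $\mathcal R_k(M^\eta)$ is the convex hull of $(0,0)$, $(1,1)$ and finitely many points

$$(1-\eta)v+\eta(\tau,\tau),\qquad v\in\mathcal R_k(B),\quad 0<\tau<1.$$

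If $B_{k-1}=B_k$, these points lie on the diagonal, which every testing region contains. Otherwise $\mathcal R_k(B)$ contains points on both sides of the diagonal, as we see by replacing $\phi$ with $1-\phi$. Then $(\tau,\tau)$ is interior to $\mathcal R_k(B)$, and so are the displayed points.

In both cases $M^\eta\trianglelefteq B^{(n)}$ for large $n$, and Step 4 gives $V[M^\eta]\le V[B^{(n)}]$. Let $n\to\infty$ and then $\eta\to0$. ∎

## B Utility Analysis Proofs

### B.1 Proof of Lemma 2

Fix $k\le j<l$ and all coordinates other than $\xi=z_l$ and $\zeta=z_k$. Write $g_a(\xi,\zeta)=U_a^j(z)$ and $g=\max_ag_a$. These functions are continuous. They are convex in $\xi$, because $\ell^j$ is affine in $\xi$.

Let $\partial$ denote the right derivative in $\xi$. For such functions, increasing differences is equivalent to this derivative being nondecreasing in $\zeta$ for each $\xi$.

Fix $\xi$, and let $\mathcal A(\zeta)$ be the set of maximizers at $(\xi,\zeta)$. Then

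$$\varphi(\zeta):=\partial g(\xi,\zeta)=\max_{a\in\mathcal A(\zeta)}\partial g_a(\xi,\zeta).$$

Fix $\zeta_0$. For $\zeta<\zeta_0$ close enough to $\zeta_0$, continuity gives $\mathcal A(\zeta)\subseteq\mathcal A(\zeta_0)$. Each $\partial g_a$ is nondecreasing in $\zeta$, so $\varphi(\zeta)\le\varphi(\zeta_0)$.

On the other side, $\tau\mapsto d(\xi+\tau,\zeta_0+\tau)$ is nondecreasing and takes finitely many values. It thus equals a constant $a^*$ on some interval $(0,\tau_0]$. Every point of $(\xi,\xi+\tau_0]\times(\zeta_0,\zeta_0+\tau_0]$ lies between two of these diagonal points, so $d=a^*$ there. By continuity $g=g_{a^*}$ on the closed square. Hence, for $\zeta_0\le\zeta\le\zeta_0+\tau_0$,

$$\varphi(\zeta)=\partial g_{a^*}(\xi,\zeta)\ge\partial g_{a^*}(\xi,\zeta_0)=\varphi(\zeta_0).$$

Now let $\zeta_1<\zeta_2$, and consider the supremum of $\{\zeta\in[\zeta_1,\zeta_2]:\varphi(\zeta)\ge\varphi(\zeta_1)\}$. The first local inequality shows that the supremum belongs to this set. The second shows that it equals $\zeta_2$. So $\varphi$ is nondecreasing. ∎

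### B.2 Proof of Theorem 2

Call a sublinear function $U$ of the belief *stable* if $\ell\mapsto U(\ell K)$ is aligned for every TP2 matrix $K$ of size $(N+1)\times(N^*+1)$. Linear functions are stable. Alignment is a family of linear inequalities, so stability passes to nonnegative sums, integrals and pointwise limits whenever these are sublinear. If $U$ is stable and $K'$ is a square TP2 matrix, then $\mu\mapsto U(\mu K')$ is stable, since $KK'$ is TP2.

We show by backward induction that all functions in (2) are stable. This is clear for the terminal functions $W_h=0$. Suppose each $W_{ha}$ is stable.

- Each $Q_h(\cdot,a)$ is stable, because $P_a$ is TP2.
- Let $K\ne0$ be TP2, and let $d(z)$ be $\pi_h$ evaluated at the normalization of $\ell^0(z)K$. If $z\le z'$ then $\ell^0(z)K\preceq\ell^0(z')K$, so $d$ is nondecreasing by Assumption 2. Lemma 2 shows that $\ell\mapsto V_h(\ell K)$ is aligned. The case $K=0$ is trivial, so $V_h$ is stable.
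- $W_h$ is stable, because each $\Delta(b^t(y))$ is a nonnegative diagonal matrix.

For any belief $\nu$ we have $\nu\Delta(\ell)=\ell H^\top\mathrm{diag}(\nu)$, and $H^\top\mathrm{diag}(\nu)$ is TP2. Theorem 1 therefore gives

$$\int V_h\big(\nu\Delta(m(y))\big)\,dy\le W_h(\nu)\qquad\text{whenever }M\trianglelefteq B^t.\tag{4}$$

Now take any private agent. Let $\mathcal F_t$ consist of its coins and the outputs before step $t$. Let $\nu_t$ and $\mu_t$ be the conditional laws of $x_t$ before and after it sees $y_t$. Then $\nu_{t+1}=\mu_tP_{a_t}$.

Given $\mathcal F_t$, the history $h$ and the mechanism $\mathcal M_t$ are fixed. By Lemma 1, the mechanism induces an experiment $M\trianglelefteq B^t$. By homogeneity, the left side of (4) at $\nu_t$ equals $\mathbb E[V_h(\mu_t)\mid\mathcal F_t]$. Hence

$$\mathbb E\big[r_h(x_t,a_t)+\gamma W_{ha_t}(\nu_{t+1})\mid\mathcal F_t\big]=\mathbb E\big[Q_h(\mu_t,a_t)\mid\mathcal F_t\big]\le W_h(\nu_t).$$

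Multiplying by $\gamma^{t-1}$, taking expectations and summing gives $J\le W_\emptyset(\nu_1)$. For Algorithm 1 each inequality is an equality. ∎

### B.3 Proof of Theorem 3

Here beliefs are probability vectors, and monotonicity refers to $\preceq$. The following fact is standard (Lovejoy, 1987). We include a proof that allows zero probabilities.

**Lemma 3.** *Let $H$ and $B$ be TP2, and let $G$ be a bounded, measurable, nondecreasing function of the belief. The expected value of $G$ at the posterior is a nondecreasing function of the prior.*

*Proof.* The density $o(x,y)=\sum_sH(x,s)b_s(y)$ is TP2. If $\nu\preceq\nu'$, the two output laws are stochastically ordered, so we can couple the outputs with $y\le y'$. Entrywise products preserve TP2, so $\nu(\cdot)o(\cdot,y)\preceq\nu'(\cdot)o(\cdot,y')$. Both vectors are almost surely nonzero, and the posteriors are therefore ordered. ∎

In each case we show that $Q_h$ has increasing differences in $(\mu,a)$. The largest maximizer then satisfies Assumption 2.

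**Case (a).** Backward induction with Lemma 3 shows that $Q_h(\cdot,a)$, $V_h$ and $W_h$ are nonincreasing. For $a'>a$,

$$Q_h(\mu,a')-Q_h(\mu,a)=\mu\cdot\big(r_h(\cdot,a')-r_h(\cdot,a)\big)+\gamma W_{ha'}(\mu P_{a'})-\gamma W_{ha}(\mu P_a).$$

The middle term is constant because $a'\ge1$. The other two terms are nondecreasing in $\mu$.

**Case (b).** The functions in (2) depend on $h$ only through $t$ and the last action $e$. Suppose $W_{t+1}(\nu,e)$ has increasing differences, as it does at $t=T$. Then so does

$$G(\mu,a)=\mu\cdot\rho_t(\cdot,a)+\gamma W_{t+1}(\mu P,a).$$

Since $Q_h(\mu,a)=G(\mu,a)-c(e,a)$, the claim holds at step $t$.

To continue the induction, let $\mu\preceq\mu'$ and $e\le e'$. Let $a$ be optimal at $(\mu',e)$ and let $a'$ be optimal at $(\mu,e')$. Use the action $\max(a,a')$ at $(\mu',e')$ and $\min(a,a')$ at $(\mu,e)$. Increasing differences of $G$ and $-c$ give

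$$V_t(\mu',e')+V_t(\mu,e)\ge V_t(\mu',e)+V_t(\mu,e').$$

Lemma 3, applied to $V_t(\cdot,e')-V_t(\cdot,e)$, shows that $W_t$ has increasing differences.

**Case (c).** Put $R=r_{\max}/(1-\gamma)$. Each $W_h$ is a supremum of expected returns of policies, which are linear functions of the belief with coefficients in $[0,R]$. So $|W_h(\nu)-W_h(\nu')|\le\frac R2\|\nu-\nu'\|_1$.

Let $\mu\preceq\mu'$, and let $\delta\ge0$ be the difference of their means. A monotone coupling gives $\|\mu'P_a-\mu P_a\|_1\le\kappa\delta$. Between $\mu$ and $\mu'$, the reward part of $Q_h(\cdot,a+1)-Q_h(\cdot,a)$ increases by at least $\gamma\kappa R\delta$. Each of the two continuation terms changes by at most $\gamma\kappa R\delta/2$. ∎

### B.4 Proof of Theorem 4

Under canonical noise the problem is a bandit whose arm states are the beliefs $\nu_i$. Let $\Phi$ be its optimal value, which the Gittins index policy attains. Let $\phi_i(\nu_i,\omega)$ be the value of arm $i$ alone when the agent may retire at any time for a payment $\omega$. Put $\bar\omega=1/(1-\gamma)$.

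We use the following results of Whittle (1980). Each $\phi_i(\nu_i,\cdot)$ is convex with slope in $[0,1]$, we have $\phi_i(\nu_i,\bar\omega)=\bar\omega$, and

$$\Phi=\bar\omega-\int_0^{\bar\omega}\prod_i\partial_\omega\phi_i(\nu_i,\omega)\,d\omega.\tag{5}$$

First, the homogeneous extension of $\phi_i(\cdot,\omega)$ is stable. It is the limit of the uniformly Lipschitz value iterates $\phi^{(0)}(\nu)=\omega\|\nu\|_1$ and

$$\phi^{(n+1)}(\nu)=\max\Big\{\omega\|\nu\|_1,\ \ \nu\cdot r_i+\gamma\int\phi^{(n)}\big(\nu\Delta_i(b(y))P_i\big)\,dy\Big\},$$

where $\Delta_i$ is defined from $H_i$. By induction and Lemma 3, the second entry of the maximum is nondecreasing on probability vectors, while the first is constant. The rule that continues when the second entry is at least $\omega$ is therefore monotone. The induction of Appendix B.2 shows that each iterate is stable, and so is the limit.

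Next, fix the beliefs $\nu_j$ for $j\ne i$. The product $\prod_{j\ne i}\partial_\omega\phi_j(\nu_j,\omega)$ of right derivatives is nonnegative, nondecreasing and right-continuous. It equals $\chi([0,\omega])$ for a finite nonnegative measure $\chi$ on $[0,\bar\omega]$. Fubini's theorem turns (5) into

$$\Phi=\bar\omega\big(1-\chi([0,\bar\omega])\big)+\int\phi_i(\nu_i,\omega)\,\chi(d\omega).$$

So $\Phi$, extended homogeneously in $\nu_i$, is stable in $\nu_i$.

As in (4), every arm $i$ and every $M\trianglelefteq B$ now satisfy

$$
\begin{aligned}
\nu_i\cdot r_i+\gamma\int\Phi\big(\nu_i\Delta_i(m(y))P_i,\nu_{-i}\big)\,dy
&\le\nu_i\cdot r_i+\gamma\int\Phi\big(\nu_i\Delta_i(b(y))P_i,\nu_{-i}\big)\,dy\\
&\le\Phi(\nu_i,\nu_{-i}).
\end{aligned}
$$

The last inequality is the Bellman equation for $\Phi$. Under any private agent the posterior remains a product across populations. By Lemma 1 we can sum these inequalities along its trajectory, as in Appendix B.2. Since $\Phi$ is bounded and $\gamma<1$, the agent's return is at most $\Phi$ at the prior. ∎

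## C Proof of Theorem 5

**(1) ⇒ (2).** Multiplying by $\mathrm{diag}(\nu)$ rescales each $z_k$ by a positive constant and multiplies $V^j$ by $\nu_j$. Hence $V_\nu$ is aligned, and Theorem 1 applies.

**(2) ⇒ (3).** This is a special case.

**(3) ⇒ (4).** Suppose the tail sums take both signs at $\mu$. Normalize $\mu$ and use it as the prior. For small $\epsilon$, every posterior of an $\epsilon$-DP mechanism is close to $\mu$, so only $u$ and $u'$ can be optimal. Since $(u-u')\cdot\mu=0$, summation by parts gives

$$V_\mu[M]=u'\cdot\mu+\sum_y\Big(\sum_kw_k\big(m_k(y)-m_{k-1}(y)\big)\Big)_+ .$$

For geometric noise, merge the outputs $y\ge N$, and separately the outputs $y\le0$. Likelihood vectors within each group are proportional, so the value is unchanged. The differences $m_k-m_{k-1}$ equal $\pm\epsilon/2+O(\epsilon^2)$ at the two merged outputs and $O(\epsilon^2)$ at the others. The sum is therefore $\frac\epsilon2\left|\sum_kw_k\right|+O(\epsilon^2)$.

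Now let $\tau_s=\sum_{k\le s}\mathrm{sign}(w_k)$, and release the sign of $\tau_s+\mathrm{Lap}(1/\epsilon)$. This is $\epsilon$-DP, since $|\tau_s-\tau_{s-1}|\le1$. The output is positive with probability $\frac12+\frac\epsilon2\tau_s+O(\epsilon^2)$, so its sum is $\frac\epsilon2\sum_k|w_k|+O(\epsilon^2)$. This is strictly larger for small $\epsilon$, contradicting (3).

**(4) ⇒ (1).** Fix $k\le j<l$ and all coordinates other than $z_k,z_l$. In the increasing coordinates $\zeta=-1/z_k$ and $\xi=z_l$,

$$\ell^j=-\zeta p+v+\xi q,$$

where $p$, $v$ and $q$ are fixed vectors supported on $s<k$, $k\le s<l$ and $s\ge l$ respectively. Thus $V^j$ is a convex piecewise affine function of $(\zeta,\xi)$. Its distributional Hessian is supported on the edges between its affine pieces. On an edge where the gradient jumps by $(\delta_1,\delta_2)$, the mixed derivative has the sign of $\delta_1\delta_2$. It suffices to rule out $\delta_1\delta_2<0$.

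Suppose such an edge exists, and let $\mu$ be the vector $\ell^j$ at a relative interior point of it. The payoff vectors optimal at $\mu$ span a face of the convex hull of $\mathcal U$. The map $u\mapsto(-u\cdot p,\ u\cdot q)$ sends this face onto the subdifferential, which is a segment with direction $(\delta_1,\delta_2)$. Some edge $[u,u']$ of the face is not mapped to a point. For this pair, $(u-u')\cdot\mu=0$ gives

$$w_k=-(u-u')\cdot p/z_k,\qquad w_l=z_l\,(u-u')\cdot q,$$

so $w_kw_l<0$.

Perturb $\mu$ slightly in a direction that exposes $[u,u']$ within the face. Then $\mu$ stays positive, exactly $u$ and $u'$ are optimal, and $w_k,w_l$ keep their signs. This contradicts (4). ∎
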